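# Minimax Optimal Differentially Private Multiple Chi-squared Tests by the Shrinking Annulus Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, what privacy costs when $K$ markers are tested for association with one trait under family-wise error rate (FWER) control. With $n$ cases, $n$ controls and $\mu$-Gaussian differential privacy, the minimax probability that privacy changes the decision on a marker is of order

$$\min\Big\{1,\ \sqrt{\tfrac{\min(b,s)}{\mu^2n}}+\tfrac{s}{\mu^2n}\Big\},\qquad s\asymp\min\Big\{K,\tfrac{nH}{\log (eK)}\Big\}.$$

Here $H$ bounds the sum of squared effects and $b$ bounds the range of dependence among markers. The rate is attained by the *shrinking annulus mechanism*, which runs in nearly linear time and knows neither $H$ nor $b$. It follows that, for bounded $H$ and fixed $\mu$, the power lost to privacy vanishes as the number of tests grows, without any sparsity assumption. We also show that, for independent markers and $s=o(\mu\sqrt n)$, each test can be asymptotically as accurate as if it had the entire privacy budget.

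## 1. Introduction

A genome-wide association study (GWAS) tests many genetic markers against one trait and publishes the significant ones. Aggregate results of such studies can expose their participants (Homer et al., 2008). The basic question is therefore how many discoveries must be given up to publish the list with differential privacy.

For one test, the cost is known to vanish in large samples. Kakizaki, Fukuchi and Sakuma (2017) observed that the acceptance region of the $\chi^2$ test is an ellipse. Their unit circle mechanism maps it to a circle and perturbs the radius. Optimal and asymptotically efficient private tests are now available for several single hypotheses (Awan & Vadhan, 2023; Chen et al., 2026).

For many tests, Kakizaki et al. cap the number of discoveries and divide the budget by the cap. Later procedures based on peeling also pay for each selected hypothesis (Dwork et al., 2018; Xia & Cai, 2023; SUP, 2025). This is costly for a trait with many small effects. Another approach randomizes the trait itself (GOPHER, 2025), whereas we protect the genotypes.

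This paper makes three contributions.

First, we prove a lower bound for all private multiple testing procedures. It uses a fingerprinting argument confined to a thin window around the rejection boundary. The width of this window produces the term $s/(\mu^2n)$, which is the square of the error caused by adding noise to $s$ statistics.

Second, we give a mechanism that matches the lower bound with no logarithmic loss (Theorem 1). It spends its budget on the markers inside a shrinking annulus around the unit circle. Its guarantee holds for each data set and for arbitrary scores of sensitivity one (Theorem 5).

Third, we draw consequences for association studies. Since all tests share one trait, Bessel's inequality limits the number of markers near the boundary. The price of privacy then falls as the significance threshold rises (Corollary 1). When few markers are near the boundary, the budget need not be divided at all (Theorem 6).

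## 2. Preliminaries

### 2.1. Differential Privacy

A data set $S$ consists of $n$ case records and $n$ control records in $\{0,1\}^K$. The group sizes are public. Two data sets are adjacent if they differ in one record.

**Definition 1** ($\mu$-GDP; Dong et al., 2022). *A mechanism is $\mu$-Gaussian differentially private if, for all adjacent data sets, its two output distributions can be obtained from $N(0,1)$ and $N(\mu,1)$ by a common randomized map.*

We use the following facts.

- **(G1)** Adding $N(0,\sigma^2I)$ to a vector of $\ell_2$-sensitivity $L$ is $(L/\sigma)$-GDP (Dong et al., 2022).
- **(G2)** Suppose step $j$ of an algorithm is $\nu_j$-GDP, where the step and $\nu_j$ may depend on earlier outputs. If $\sum_j\nu_j^2\le\mu^2$ always holds, the algorithm is $\mu$-GDP (Smith & Thakurta, 2022; Koskela et al., 2023).
- **(G3)** For $\mu\le1$, the outputs on adjacent data sets have total variation distance at most $0.4$ and $\chi^2$-divergence at most $e^{\mu^2}-1\le2\mu^2$. This follows from Definition 1 by data processing.

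Pure $\epsilon$-DP requires the probabilities of every event on adjacent data sets to agree within a factor $e^\epsilon$.

### 2.2. Answering Multiple Queries

Our mechanism builds on several earlier ideas. The sparse vector technique (SVT) charges only for positive answers (Dwork & Roth, 2014). Bun et al. (2017) and Cohen & Lyu (2023) charge only for uncertain answers. Refining an estimate until a decision is possible is the principle behind successive elimination (Even-Dar et al., 2006) and private noise reduction (Ligett et al., 2017).

To bound the largest of many errors, Steinke & Ullman (2016) repair the worst answers. Ghazi et al. (2021) and Dagan & Kur (2022) remove the union bound entirely under $(\epsilon,\delta)$-DP. Comparing counts with an order statistic in order to enforce sparsity appears in Durfee & Rogers (2019) and Lebeda & Retschmeier (2024). Section 5.1 combines repair with this last device.

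## 3. Differentially Private Multiple $\chi^2$-Test

### 3.1. $\chi^2$-Tests of Independence

Let $c_{1k}$ and $c_{0k}$ count the cases and controls that carry marker $k$. Fix $\alpha\in(0,1/4]$ and define the Bonferroni threshold $\tau>1$ by $\Pr[\chi^2_{(1)}>\tau^2]=\alpha/K$. The non-private procedure rejects the set

$$R^*=\Big\{k:\ \frac{2n(c_{1k}-c_{0k})^2}{(c_{1k}+c_{0k})(2n-c_{1k}-c_{0k})}>\tau^2\Big\},$$

with $0/0=0$. Put $r=\tau\sqrt{n/2}$ and

$$G_k=\sqrt{(c_{1k}-c_{0k})^2+\tfrac{\tau^2}{2n}(c_{1k}+c_{0k}-n)^2},\qquad d_k=\frac{G_k-r}{\sqrt{1+\tau^2/(2n)}}.\tag{1}$$

Rearranging shows that $k\in R^*$ exactly when $d_k>0$. By the triangle inequality, $d_k$ has sensitivity at most one. The ratio $G_k/r$ is the unit circle statistic of Kakizaki et al.

### 3.2. Model and Error

Records are independent, and identically distributed within each group. Write $p_{1k}$ and $p_{0k}$ for the frequencies of marker $k$ in the two groups. Fix a constant $a\ge4$. The class $\mathcal P(H,b)$ consists of the distributions that satisfy three conditions.

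1. All frequencies lie in $[1/a,\,1-1/a]$.
2. $\sum_k(p_{1k}-p_{0k})^2\le H$.
3. Each marker $k$ has a set $\Gamma(k)\ni k$ of at most $b$ markers such that, within each group, marker $k$ is independent of the vector of markers outside $\Gamma(k)$.

Thus $b=1$ means independent markers and $b=K$ allows any dependence. Every null hypothesis may be false. Define

$$M=\mu^2n,\qquad s=\min\{K,\ nH/\tau^2\}.$$

Up to a constant, $s$ is the largest number of markers whose effects can reach the threshold. We assume throughout that $n$ exceeds a constant and that

$$n^{-1/2}\le\mu\le1,\qquad K\le\min(n,s)^a.\tag{2}$$

Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise they depend only on $a$ and $\alpha$. The Gaussian tail bounds give

$$Ke^{-\tau^2/2}\asymp\tau,\qquad \tau^2\asymp\log(eK).\tag{3}$$

**Definition 2.** *A procedure with rejection set $R$ has* flip error $\max_k\Pr[k\in R\triangle R^*]$, *where the probability is over the data and the procedure. It is* $\beta$-conservative *if $\Pr[R\subseteq R^*]\ge1-\beta$ on every data set.*

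The flip error is an unconditional, two-sided relative of the $\gamma$ error of Kakizaki et al. It bounds the loss of power of every test. A $\beta$-conservative procedure exceeds the FWER of $R^*$ by at most $\beta$, whether or not the model holds.

### 3.3. Existing Methods

An error of $t$ in a score changes the decision with probability $O(t/\sqrt n)$; see Lemma 3. With a cap of order $s$, the standard accuracy bounds therefore give the guarantees in Table 1.

*Table 1. Guarantees on the flip error, up to constants.*

| Method | Flip error |
|---|---|
| SVT or exponential mechanism, pure DP with $\epsilon=\mu$ | $s\log K/\sqrt M$ |
| The same with square-root composition | $\sqrt{s/M}\,\log K$ |
| Gaussian noise on $s$ relevant markers known in advance | $\sqrt{s/M}$ |
| This paper, any dependence | $\sqrt{s/M}$ |
| This paper, bounded $b$ | $1/\sqrt M+s/M$ |

## 4. Power of DP Multiple $\chi^2$-Tests

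Our main result is the following.

**Theorem 1.** *Let*

$$\mathcal E=\min\Big\{1,\ \sqrt{\frac{\min(b,s)}{M}}+\frac sM\Big\}.$$

*(i) Every $\mu$-GDP procedure has flip error at least $c\,\mathcal E$ at some distribution in $\mathcal P(H,b)$.*

*(ii) For each $\beta\in(0,1)$, Algorithm 2 is $\mu$-GDP and $\beta$-conservative. Its flip error on $\mathcal P(H,b)$ is at most $C_\beta\,\mathcal E$, where $C_\beta$ depends only on $a,\alpha,\beta$. The algorithm does not use $H$ or $b$.*

Section 5 treats part (ii). The $\log K$ factor in the selection lower bound of Steinke & Ullman (2017) does not conflict with it, because their hard distributions have a much larger sum of squared effects.

### 4.1. Fingerprinting at the Boundary

Fingerprinting arguments correlate the output with one record (Bun et al., 2014; Dwork et al., 2015). We compute this correlation only on the markers that the other records place near the boundary. A more accurate procedure allows a narrower window. This lowers the variance of the correlation while its mean stays large.

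**Lemma 1.** *Let $X$ be an $n'\times J$ matrix of independent Bernoulli$(p)$ entries, where $p\in[1/4,3/4]$ and $n'$ exceeds an absolute constant. Let $N_k$ be its column sums, and let $j_k$ be integers with $|j_k-n'p|\le2\sqrt{n'}$. If $Y\in\{0,1\}^J$ is $\mu$-GDP in the rows of $X$ and $\mu\le 1$, then*

$$\frac1J\sum_k\Pr\big[Y_k\ne\mathbf 1\{N_k\ge j_k\},\ |N_k-j_k|\le\sqrt{n'}\big]\ \ge\ c\min\Big\{1,\frac{J}{\mu^2n'}\Big\}.$$

Appendix A proves the lemma, and Appendix B derives Theorem 1(i).

### 4.2. Loss of Power

A procedure might disagree with $R^*$ and still be as powerful. Once $s$ reaches $M$, this is impossible at small FWER.

**Theorem 2.** *There is $c>0$ with the following property. If $s\ge M$ and $K$ is large, every $\mu$-GDP procedure with FWER at most $c$ on $\mathcal P(H,1)$ satisfies $\Pr[k\in R]\le\Pr[k\in R^*]-c$ for some distribution in this class and some false null $k$.*

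When $s<K$, Theorems 1 and 2 place the transition between vanishing and constant loss at $\mu\asymp\sqrt{H/\log K}$. Pure DP does not benefit from $K$ in this way, which is why we work with GDP.

**Theorem 3.** *Let $K\ge s^2$ be large. If an $\epsilon$-DP procedure has FWER at most $0.1$ and loses at most $0.1$ in the power of each test on $\mathcal P(H,1)$, then $\epsilon\ge c\sqrt H$.*

Appendix C proves both theorems.

## 5. Shrinking Annulus Mechanism

### 5.1. Estimating Scores without a Union Bound

For $v\in\mathbb R^J$, let $|v|_{(i)}$ be the $i$-th largest absolute entry, with $|v|_{(J+1)}=0$. Algorithm 1 repeatedly releases the part of the current error that exceeds an order statistic. That part is sparse on every data set, so it needs little noise.

**Algorithm 1.** $\mathrm{Clip}(q,m,\nu)$

*Require:* queries $q_1,\dots,q_J$ of sensitivity one, an integer $1\le m\le J$, a budget $\nu$.

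1. Set $\hat q=0$.
2. For $j=0,1,\dots$, while $m_j=\lfloor m/64^j\rfloor\ge1$:
   - Set $e=q-\hat q$ and $v_k=\operatorname{sign}(e_k)\big(|e_k|-|e|_{(m_j+1)}\big)_+$.
   - Add $v+\xi_j$ to $\hat q$, where $\xi_j\sim N(0,\sigma_j^2I)$ and $\sigma_j=4^{1-j}\sqrt m/\nu$.
3. Return $\hat q$.

**Lemma 2.** *Algorithm 1 is $\nu$-GDP. For every $u\ge0$, with probability at least $1-e^{-u}$,*

$$\|\hat q-q\|_\infty\le|q|_{(m+1)}+\frac{24}{\nu}\sqrt{m\big(1+\log(J/m)+u\big)}.$$

See Appendix D for the proof.

### 5.2. Privacy Analysis of the Shrinking Annulus Mechanism

The mechanism first discards the markers deep inside the circle. It then keeps a set $U$ of undecided markers and halves the width of the annulus containing them in each round.

**Algorithm 2.** Shrinking Annulus Mechanism

*Require:* scores $d_k$ of sensitivity one with a public bound $|d_k|\le T$, and parameters $\mu$, $\beta$, $w>0$, $1\le m\le K$.

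1. Compute $\hat q=\mathrm{Clip}\big(((d_k+w)_+)_{k\le K},\,m,\,\mu/\sqrt2\big)$ and set $U=\{k:\hat q_k>w/2\}$.
2. Set $R=\emptyset$, $\Lambda=0$ and $\kappa=34\sqrt{5+\log(1/\beta)}$.
3. For $t\in\mathcal T=\{T,T/2,T/4,\dots\}$ in decreasing order:
   - Set $\ell=\kappa\sqrt{|U|}/(\mu t)$. Stop if $U=\emptyset$ or $\Lambda+\ell>1$.
   - Add $\ell$ to $\Lambda$ and compute $\hat d=\mathrm{Clip}\big((d_k)_{k\in U},\,|U|,\,\mu\sqrt{\ell/2}\big)$.
   - Move each $k$ with $\hat d_k>t$ from $U$ to $R$. Delete each $k$ with $\hat d_k<-t$ from $U$.
4. Return the rejections $R$ and the undecided set $U$.

**Theorem 4.** *Algorithm 2 is $\mu$-GDP and $\beta$-conservative with respect to $R^*=\{k:d_k>0\}$.*

Appendix E proves this together with the next theorem.

### 5.3. Utility Analysis of the Shrinking Annulus Mechanism

The accuracy depends on how many scores lie in each annulus. Define

$$B(t)=\#\{k:\ d_k>-w,\ |d_k|\le t\},\qquad \Psi(x)=\sum_{t\in\mathcal T,\ 4t\ge x}\frac{\kappa\sqrt{B(4t)}}{\mu t}.$$

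**Theorem 5.** *Let $\delta=(eK/m)\exp\big(-\mu^2w^2/(4608m)\big)$. On every data set with $B(\infty)\le m$, and for every $k$,*

$$\Pr[k\in R\triangle R^*]\le\delta+\min\{1,\Psi(|d_k|)\}^4 .$$

For the scores (1) we take

$$T=2n,\qquad w=gr,\qquad m=\min\Big\{K,\ \Big\lceil\frac{\mu^2w^2}{10^4\log(eKM)}\Big\rceil\Big\},\tag{4}$$

where $g=g(a)>0$ is the constant in the next lemma. Given the counts, the algorithm uses $O(K\log(eK)\log n)$ arithmetic operations and Gaussian draws.

**Lemma 3.** *There is $g=g(a)>0$ such that, for $w=gr$, every distribution in $\mathcal P(H,K)$ and all $t\ge1$,*

$$\Pr[|d_k|\le t]\le Ct/\sqrt n,\qquad \mathbb E\,B(t)\le Cs\min\{1,t/\sqrt n\}.$$

Appendix F proves the lemma, and Appendix G completes Theorem 1(ii).

These bounds explain the rate. Sampling noise spreads the scores, so an annulus of width $t$ holds about $st/\sqrt n$ of them. Resolving each costs about $1/t^2$ of the squared budget. The budget thus lasts until $t\approx s/(\mu^2\sqrt n)$, and a marker falls in that last annulus with probability about $s/M$.

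## 6. Consequences for Association Studies

### 6.1. Traits without Sparsity

Consider the population obtained by pooling cases and controls equally. Let $\lambda$ be the largest eigenvalue of its marker correlation matrix.

**Corollary 1.** *Let $K\le n^{a/2}$, and let all frequencies lie in $[1/a,1-1/a]$. Whatever the relation between the trait and the markers, Algorithm 2 raises the FWER by at most $\beta$ and lowers the power of each test by at most*

$$C_\beta\sqrt{\frac{\lambda}{\mu^2\log(eK)}}.$$

*If condition 3 of Section 3.2 also holds, the loss is at most $C_\beta\big(\sqrt{b/M}+\lambda/(\mu^2\log(eK))\big)$.*

*Proof.* Standardize the trait and the markers to $X_0,X_1,\dots,X_K$, and put $\rho_k=\mathbb E X_0X_k$. By Cauchy–Schwarz,

$$\|\rho\|^4=\Big(\mathbb E\,X_0\sum_k\rho_kX_k\Big)^2\le\lambda\|\rho\|^2 .$$

With $\bar p_k=(p_{0k}+p_{1k})/2$ we have $(p_{1k}-p_{0k})^2=4\bar p_k(1-\bar p_k)\rho_k^2\le\rho_k^2$. So we may take $H=\lambda\ge1$. Then $s\ge\min(K,\sqrt n)$, which gives the second condition in (2). Apply Theorem 1(ii) with $s/M\le\lambda/(\mu^2\tau^2)$. ∎

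The corollary allows on the order of $n/\log K$ discoveries. At that size, the first two guarantees in Table 1 are vacuous.

### 6.2. The Whole Budget for Every Test

For $b=1$ and $s\le\sqrt M$, the rate in Theorem 1 is that of a single test. Slightly below this range, the leading constant is preserved too.

**Theorem 6.** *Suppose $M\to\infty$ and $s=o(\sqrt M)$. For each marker $k$, let $\mathcal A_k$ be any $\mu$-GDP test. There is one $(1+o(1))\mu$-GDP procedure for all $K$ markers such that, uniformly over $k$ and $\mathcal P(H,1)$,*

$$\Pr[k\in R\triangle R^*]\le\Pr\big[\mathcal A_k\ne\mathbf 1\{k\in R^*\}\big]+o(M^{-1/2}).$$

*If each $\mathcal A_k$ is $\beta_0$-conservative, the procedure is $(\beta_0+o(1))$-conservative.*

Appendix H gives the proof. By Appendix B, the worst-case flip error of $\mathcal A_k$ alone is at least $cM^{-1/2}$, so the added term is of lower order.

These results concern balanced designs, common markers and the non-interactive setting. The constants have not been optimized, and we make no claim about numerical performance at current study sizes.

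## A. Proof of Lemma 1

Denote the left-hand side by $\eta$. Permuting the rows at random changes neither $\eta$ nor the privacy guarantee. We may therefore assume that the conditional mean of $Y_k$ given column $k$ is a function $\phi_k(N_k)$ of its sum. By Stirling's formula, binomial probabilities with $n'$ or $n'-1$ trials are of order $1/\sqrt{n'}$ at all integers within $4\sqrt{n'}$ of $n'p$.

*Choosing the window.* For integers $1\le i\le\sqrt{n'}$, put

$$f(i)=\frac1J\sum_k\big[\phi_k(j_k-i)+1-\phi_k(j_k+i-1)\big].$$

Then $\sum_if(i)\le C_0\eta\sqrt{n'}$ for an absolute constant $C_0$. Matrices conditioned on $N_k=j_k-1$ and on $N_k=j_k$ can be coupled to differ in one entry, so (G3) gives $f(1)\ge0.6$. Hence

$$i_0:=\lceil2C_0\eta\sqrt{n'}\rceil\le C\eta\sqrt{n'}.$$

If $i_0>\sqrt{n'}$, then $\eta\ge c$ and we are done. Otherwise fix $i\le i_0$ with $f(i)\le1/2$, and set $W_k=\{j_k-i,\dots,j_k+i-2\}$.

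*The correlation.* Let $N'_k=N_k-X_{1k}$, with probability mass function $\pi$, and define

$$Z=\sum_k(X_{1k}-p)\,Y_k\,\frac{\mathbf 1\{N'_k\in W_k\}}{\pi(N'_k)}.$$

The weights make its expectation telescope:

$$\mathbb EZ=p(1-p)\sum_k\sum_{j\in W_k}\big(\phi_k(j+1)-\phi_k(j)\big)=p(1-p)J(1-f(i))\ge\tfrac{3}{32}J.$$

Let $Y'$ be the output when the first row is replaced by zeros. Define $Z'$ as $Z$, with $Y'$ in place of $Y$ and the same $X$. The first row is independent of $(Y',N')$, so $\mathbb EZ'=0$ and

$$\mathbb EZ'^2\le\sum_k\sum_{j\in W_k}\frac1{\pi(j)}\le CJi\sqrt{n'}\le CJ\eta n'.$$

Given $X$, Cauchy–Schwarz and (G3) yield

$$\mathbb E[Z\mid X]-\mathbb E[Z'\mid X]\le\big(2\mu^2\,\mathbb E[Z'^2\mid X]\big)^{1/2}.$$

Averaging over $X$ gives $J\le C\mu\sqrt{J\eta n'}$, which is the claim. ∎

## B. Proof of Theorem 1(i)

Put $\theta=r/n$, so that $\theta^2=\tau^2/(2n)$. Call a marker *critical* if $p_0=(1-\theta)/2$ and $p_1=(1+\theta)/2$. We use at most $s$ critical markers and make all others independent fair bits. Conditions 1 and 2 then hold.

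Call a critical marker *centered* if $|c_0-np_0|\le\sqrt n$. By Chebyshev's inequality this has probability at least $3/4$.

A marker with $|c_1-c_0|>r$ is rejected. For a centered marker with $|c_1-c_0|\le r$, we have $|c_1+c_0-n|\le5r$. The second term under the root in (1) is then at most $25\tau^4/4\le r$, so the marker is accepted whenever $|c_1-c_0|\le r-1$.

Let $j$ be the smallest rejected value of $c_1$ above $c_0$. For a centered marker, the preceding bounds and $2r>1.4\sqrt n$ give $|j-np_1|\le\sqrt n+1$. They also show that the non-private decision is $\mathbf 1\{c_1\ge j\}$ whenever $|c_1-j|\le\sqrt n$.

*Independent markers.* Let $V$ be a set of independent critical markers. With probability at least $1/2$, at least half of them are centered. Condition on the controls and on all columns except the centered ones. Lemma 1 with $n'=n$ gives

$$\frac1{|V|}\sum_{k\in V}\Pr[k\in R\triangle R^*]\ge c\min\{1,|V|/M\}.\tag{5}$$

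Taking $|V|=\lfloor s\rfloor$ gives the term $\min\{1,s/M\}$.

*One dependent block.* Take $J=\lfloor\min(b,s)\rfloor$ critical markers. Define $\omega$ by $\omega n=\min\{n/4,\ C_1J/\mu^2\}$, where $C_1$ is a large absolute constant. In each control, the $J$ markers are copies of one Bernoulli$(p_0)$ variable. Each case is *free* with probability $\omega$. In a free case the markers are independent Bernoulli$(p_1)$ variables, and in any other case they are copies of one such variable. This distribution lies in $\mathcal P(H,b)$.

With constant probability, the block is centered and the number $n'$ of free cases lies in $[\omega n/2,2\omega n]$. Condition on the controls and on the set of free cases. The remaining cases contribute a common count $c^*\sim\mathrm{Bin}(n-n',p_1)$, where $n-n'\ge n/2$. By Stirling's formula,

$$\Pr\big[|j-c^*-n'p_1|\le\sqrt{n'}\big]\ge c\sqrt{n'/n}.$$

On this event, condition on everything except the $n'\times J$ matrix of free entries, and apply Lemma 1 with $j_k=j-c^*$. Since $J/(\mu^2n')\ge1/(2C_1)$, the average conditional flip probability is at least a constant. The flip error is therefore at least $c\sqrt\omega\ge c\min\{1,\sqrt{J/M}\}$.

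The larger of the two bounds is at least $c\,\mathcal E$. ∎

## C. Proofs of Theorems 2 and 3

In this appendix, $o(1)$ refers to $K\to\infty$. By (2), $n$ and $s$ then tend to infinity too. All markers are independent.

*Theorem 2.* Put each marker in $V$ independently with probability $s/(2K)$. Make the markers in $V$ critical and the others fair bits. The event $F=\{s/4\le|V|\le s\}$ has probability $1-o(1)$, and on $F$ the distribution lies in $\mathcal P(H,1)$.

Given the data and the output, the events $\{k\in V\}$ are independent. With $D=c_{1k}-c_{0k}$, the likelihood ratio of marker $k$ is $(1+\theta)^{n+D}(1-\theta)^{n-D}$. If $k\notin R^*$, then $D\le n\theta$, so this ratio is at most

$$\exp\big(n\theta^2+O(n\theta^4)\big)\le2e^{\tau^2/2}.$$

By (3), such a marker is null with posterior probability at least $q=1/(1+Cs/\tau)$. Therefore

$$\mathbb E\big[|R\setminus R^*|\,\mathbf 1\{R\subseteq V\}\big]\le\max_{x\ge0}x(1-q)^x\le1/q=o(s).$$

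If the FWER is at most $\alpha'$, it follows that $\mathbb E[\mathbf 1_F\,|V\cap(R\setminus R^*)|]\le\alpha's+o(s)$. Now use the identity

$$|V\cap R^*|-|V\cap R|=|V\cap(R\triangle R^*)|-2|V\cap(R\setminus R^*)|.$$

By (5) and $s\ge M$, its expectation restricted to $F$ is at least $(c-2\alpha'-o(1))s$. For small $\alpha'$, some $V$ satisfying $F$ and some $k\in V$ thus have a constant loss of power. ∎

*Theorem 3.* Here $s=nH/\tau^2$. Choose $V$ uniformly among the sets of size $s'=\lfloor s/8\rfloor$. Give its markers frequencies $1/2\pm2\theta$ and make the others fair bits. The squared effects sum to $16\theta^2s'\le H$.

By Chebyshev's inequality, each $k\in V$ lies in $R^*$ with probability $1-o(1)$. The hypotheses and Markov's inequality then show that the event $F=\{R\subseteq V,\ |R|\ge s'/2\}$ has probability at least $0.7-o(1)$.

By Pinsker's inequality, each record is within total variation $\sqrt H$ of uniform. We can therefore couple the data with a uniform data set, independent of $V$, so that at most $20n\sqrt H$ records differ with probability at least $0.9$. On the uniform data set, $F$ has probability at most $(s'/K)^{s'/2}\le K^{-s'/4}$. Applying $\epsilon$-DP once for each differing record gives

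$$\tfrac12\le e^{20\epsilon n\sqrt H}K^{-s'/4}.$$

Since $s'\log K\asymp nH$, the claim follows. ∎

## D. Proof of Lemma 2

*Privacy.* Fix the earlier outputs. Each $e_k$ and each order statistic of $|e|$ has sensitivity one, so each $v_k$ has sensitivity at most two. On every data set, $v$ has at most $m_j$ nonzero entries. Its $\ell_2$-sensitivity is thus at most $2\sqrt{2m_j}$. By (G1), round $j$ is $\nu_j$-GDP with $\nu_j^2\le\nu^24^{-j}/2$. Now apply (G2).

*Accuracy.* Let $a_j=|e|_{(m_j+1)}$ at the start of round $j$. Then $a_0=|q|_{(m+1)}$, and at the first index with $m_j=0$, $a_j$ is the final maximum error. The next error vector is $e-v-\xi_j$, and $\|e-v\|_\infty\le a_j$. Hence

$$a_{j+1}\le a_j+|\xi_j|_{(m_{j+1}+1)}.$$

Put $L=1+\log(J/m)+u$ and $x_j=\sqrt{2L+12(j+1)}$. Markov's inequality for the number of large entries of $\xi_j$ gives

$$\Pr\big[|\xi_j|_{(m_{j+1}+1)}>\sigma_jx_j\big]\le\frac{J\exp(-x_j^2/2)}{m\,64^{-j-1}}\le\exp(-u)\,\big(64\exp(-6)\big)^{j+1}.$$

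These probabilities sum to less than $\exp(-u)$. Finally, since $L\ge1$,

$$\sum_j\sigma_jx_j\le\frac{4\sqrt{2mL}}\nu\sum_{j\ge0}4^{-j}\sqrt{6j+7}\le\frac{24\sqrt{mL}}{\nu}.\qquad∎$$

## E. Proofs of Theorems 4 and 5

*Theorem 4.* Step 1 uses squared budget $\mu^2/2$, and step 3 uses $\Lambda\mu^2/2\le\mu^2/2$. Each $U$ and $\ell$ is determined by earlier outputs, so (G2) gives privacy.

Call an executed round *accurate* if all its estimates have error at most $t$. Apply Lemma 2 with $1+u=(5+\log(1/\beta))/\ell$. Its error bound is

$$24\sqrt{2\ell(1+u)}\;t/\kappa\le t.$$

Since $\ell\le1$, we have $u\ge4/\ell+\log(1/\beta)$. Given the past, the round is thus inaccurate with probability at most $\beta e^{-4/\ell}\le\beta\ell^4$. The values of $\ell$ sum to at most one on every run, so all rounds are accurate with probability at least $1-\beta$. An accurate round makes only correct decisions, and rejections occur only in step 3. ∎

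*Theorem 5.* Suppose $B(\infty)\le m$. By Lemma 2, step 1 has error at most $w/2$ except with probability $\delta$. When it does, we say that screening succeeds, and then

$$\{k:d_k>0\}\subseteq U\subseteq\{k:d_k>-w\}.$$

Call a round *clean* if screening succeeded and all earlier rounds were accurate. At a clean round of scale $t$, every $k\in U$ has $|d_k|\le4t$. This is immediate at $t=T$, and at later scales it holds because $k$ survived an accurate round of scale $2t$. Hence $\ell\le\kappa\sqrt{B(4t)}/(\mu t)$ in every clean round. This has two consequences.

- **(E1)** The probability that some clean round with $k\in U$ is inaccurate is at most $\beta\min\{1,\Psi(|d_k|)\}^4$. Indeed, over the executed rounds of this kind, $\sum\ell^4\le(\sum\ell)^4$ and $\sum\ell\le\min\{1,\Psi(|d_k|)\}$.
- **(E2)** If the algorithm stops at a clean round of scale $t$ with $k\in U$, then $|d_k|\le4t$ and $\Psi(4t)>1$.

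After successful screening, marker $k$ can end up wrong only in one of these two ways. If $\Psi(|d_k|)\le1$, the second is impossible and (E1) gives the bound. Otherwise the bound is trivial. ∎

## F. Proof of Lemma 3

Drop the index $k$ and put $x_i=c_i/n$. By Hoeffding's inequality, $(x_0,x_1)$ lies in the box $[1/(2a),1-1/(2a)]^2$ except with probability $4e^{-n/(2a^2)}$. Summed over all markers, these exceptions contribute $O(1/\sqrt n)$, so we work inside the box. There, Stirling's formula bounds the probability of each value of $c_i$ by $Cn^{-1/2}e^{-I_i}$, where

$$I_i=n\,\mathrm{KL}(x_i\|p_i)\ge2n(x_i-p_i)^2.$$

The denominator of $d$ in (1) is at most 2.

*Width of the annulus.* We claim that, for fixed $c_0$, at most $Ct$ values of $c_1$ satisfy $|d|\le t$. As a function of $c_1$, $G$ is convex and at least $|c_1-c_0|$. At $c_1=c_0$ it equals $r|2x_0-1|\le(1-1/a)r$.

If $t\ge r/(4a)$, the claim follows from $|c_1-c_0|\le r+2t$. Otherwise, any point with $|G-r|\le2t$ has $G\ge(1-1/(2a))r$ and $|c_1-c_0|\le2r$. By convexity, the outward slope there is at least $1/(4a)$. These points thus lie in two intervals of length at most $16at$. This proves the claim and the first inequality of the lemma.

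*Strong markers.* At most $s/g^2$ markers have $|p_1-p_0|>g\tau/\sqrt n$. Together they contribute at most $Cs\min\{1,t/\sqrt n\}$ to $\mathbb EB(t)$.

*Weak markers.* Suppose $|p_1-p_0|\le g\tau/\sqrt n$. We show that $d>-w$ implies

$$I_0+I_1\ge(1-C_1g)\,\tau^2/2,\tag{6}$$

where $C_1$ depends only on $a$, for small $g$ and large $n$.

We may assume $I_0+I_1\le\tau^2$. Then $x_0,x_1,p_0,p_1$ all lie within $O(\tau/\sqrt n)=o(1)$ of $\bar x=(x_0+x_1)/2$. Put $v=\bar x(1-\bar x)\ge1/(4a)$. We have

$$G^2=(c_1-c_0)^2+r^2(1-4v),$$

and $d>-w$ gives $G^2>(1-4g)r^2$. Hence $|x_1-x_0|>\tau\sqrt{2(v-g)/n}$. A second-order expansion of the divergences now yields

$$I_0+I_1\ge(1-o(1))\frac{n\big(|x_1-x_0|-|p_1-p_0|\big)^2}{4v}\ge(1-o(1))\frac{\tau^2}2\Big(\sqrt{1-g/v}-\frac g{\sqrt{2v}}\Big)^2.$$

This proves (6).

Put $Q=\exp\big(-(1-(C_1+1)g)\tau^2/2\big)$. By (6), each pair $(c_0,c_1)$ with $d>-w$ has probability at most $(C/n)\,Q\,e^{-gI_0-gI_1}$. Also $\sum_{c_i}e^{-gI_i}\le C\sqrt n$. Summing first over $c_1$, using the width of the annulus, and then over $c_0$ gives

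$$\Pr[d>-w,\ |d|\le t]\le CQ\min\{1,t/\sqrt n\}.$$

Fix $g$ small enough that also $(C_1+1)g\le1/(2a)$. By (2) and (3),

$$KQ\le C\tau K^{1/(2a)}\le CK^{1/a}\le Cs.$$

Summing over the weak markers completes the proof. ∎

## G. Proof of Theorem 1(ii)

Theorem 4 gives privacy and conservativeness. We may assume that $M$ exceeds a large constant, since otherwise the error bound is trivial.

*Screening.* By (3), the fraction in (4) is at least $cM\log(eK)/\log(eKM)\ge1$. Rounding it up at most doubles it, so $\delta\le1/M$. If $K<\sqrt M$, the fraction exceeds $K$ and $m=K$. If $K\ge\sqrt M$, the fraction is at least $cM$. Thus either $m=K$ or $m\ge cM$. Lemma 3 and Markov's inequality give

$$\Pr[B(\infty)>m]+\delta\le Cs/M.\tag{7}$$

*Decomposition by scale.* By Theorem 5, it remains to bound $\mathbb E\min\{1,\Psi(|d_k|)\}^4$. Let $t_0\ge1$. If $|d_k|>4t_0$, the smallest $t\in\mathcal T$ with $4t\ge|d_k|$ exceeds $t_0$ and satisfies $\Psi(|d_k|)=\Psi(4t)$. Therefore

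$$\mathbb E\min\{1,\Psi(|d_k|)\}^4\le\frac{Ct_0}{\sqrt n}+\sum_{t\in\mathcal T,\ t>t_0}\mathbb E\big[\mathbf 1\{|d_k|\le4t\}\min\{1,\Psi(4t)\}^4\big].\tag{8}$$

*Arbitrary dependence.* Minkowski's inequality, Lemma 3 and a geometric sum give

$$\mathbb E\,\Psi(4t)^2\le\frac{C\kappa^2s}{\mu^2t\sqrt n}.$$

Since $\min\{1,\Psi\}^4\le\Psi^2$, the sum in (8) is at most $C\kappa^2s/(\mu^2t_0\sqrt n)$. The choice $t_0=\sqrt s/\mu$ bounds (8) by $C\kappa^2\sqrt{s/M}$.

*Dependence of range $b$.* Write $B(t)\le b+B'(t)$, where $B'$ counts only the markers outside $\Gamma(k)$. Then $B'$ is independent of $d_k$. Each indicator in $B'$ is independent of all but at most $b$ of the indicators, so

$$\mathbb EB'(t)^2\le(\mathbb EB(t))^2+b\,\mathbb EB(t).$$

Hence $\mathbb E[B(4t)^2\mid d_k]\le C(b+st/\sqrt n)^2$ for $t\ge1$. Take

$$t_0=\frac{\sqrt b}\mu+\frac{s}{\mu^2\sqrt n}.$$

For $t>t_0$, the term of $\Psi$ at scale $t$ has conditional $L^4$ norm at most $C\kappa\sqrt{t_0/t}$. Minkowski's inequality and Lemma 3 then give

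$$\mathbb E\big[\mathbf 1\{|d_k|\le4t\}\,\Psi(4t)^4\big]\le C\kappa^4\,\frac t{\sqrt n}\Big(\frac{t_0}t\Big)^2.\tag{9}$$

Summing over the scales bounds (8) by

$$C\kappa^4t_0/\sqrt n=C\kappa^4\big(\sqrt{b/M}+s/M\big).$$

The smaller of the two bounds, together with (7), proves the theorem. ∎

## H. Proof of Theorem 6

Fix $\zeta,\beta\in(0,1)$ and $L>1$. Run Algorithm 2 with $\zeta\mu$ in place of $\mu$. If exactly one marker $k$ remains undecided, decide it by $\mathcal A_k$. By (G2), this procedure is $\sqrt{1+\zeta^2}\,\mu$-GDP. Since at most one $\mathcal A_k$ is run, it is $(\beta+\beta_0)$-conservative whenever each $\mathcal A_k$ is $\beta_0$-conservative.

Use the last part of Appendix G with $b=1$ and budget $\zeta\mu$. Because $s=o(\sqrt M)$, eventually $t_0/\sqrt n\le2/(\zeta\sqrt M)$. Marker $k$ is either decided correctly or handed to $\mathcal A_k$, unless one of four events occurs.

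1. Screening fails. By (7), this has probability $O(s/(\zeta^2M))=o(M^{-1/2})$.
2. A clean round with $k\in U$ is inaccurate. By (E1) and the bound on (8), this has probability at most $C\beta\kappa^4/(\zeta\sqrt M)$.
3. The algorithm stops at a clean round of scale $t>Lt_0$ with $k\in U$. By (E2) and (9), this has probability at most $C\kappa^4/(L\zeta\sqrt M)$.
4. It stops at a clean round of scale $t\le Lt_0$ with $k$ and another marker in $U$. By independence and Lemma 3, this has probability at most
$$\Pr[|d_k|\le4Lt_0]\ \mathbb EB(4Lt_0)\le CL^2s/(\zeta^2M)=o(M^{-1/2}).$$

The total probability of these events, multiplied by $\sqrt M$, thus has upper limit at most $C\kappa^4(\beta+1/L)/\zeta$, uniformly over $k$ and $\mathcal P(H,1)$. Since $\beta\kappa^4\to0$ as $\beta\to0$, for each $\zeta$ we can choose $\beta\le\zeta$ and then $L$ to make this at most $\zeta$. Letting $\zeta\to0$ sufficiently slowly proves the theorem. ∎
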